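# When Safe Topology Switching Scales: Size-Independent Connection Rates for Locally Coupled Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper determines how rarely the agents of a large network can connect while the state stays safe, in the limit of a small noise bound $\varepsilon$. The agents are linear, evolve in discrete time, and are coupled along a bounded-degree communication graph. Each control step contains at least two synchronized communication slots. We start from any distributed controller that communicates once per step and is safe at a fixed noise level. We convert it into a safe protocol that connects each agent for a fraction $O(1/\log(1/\varepsilon))$ of the time on graphs that exclude a fixed minor, such as planar graphs. On graphs of polynomial growth the fraction is at most $(\log(1/\varepsilon))^{-1+o(1)}$. Neither bound depends on the number of agents. We then construct plants for which the connected time cannot vanish uniformly in the network size. This happens whenever the agents switch in lock-step. On cubic graphs of large girth and on rings with sparse random shortcuts, it happens for every deterministic protocol, event-triggered or not. Finally, for every bounded-degree family of graphs, we prove that the limiting connection rate, in the worst case over plants of unrestricted local dimension, equals a scheduling invariant of the family.

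**Index Terms—**Multi-agent systems, networked control, safety, event-triggered control, scalability.

## I. Introduction

Power grids, water networks and vehicle formations are run by many agents. Each agent measures a small part of the state and exchanges data with a few neighbors. Staying connected uses energy and exposes an agent to attack. Event-triggered control [4] lowers the number of transmissions, but it leaves the receivers switched on.

Griffioen et al. [3] therefore let agents leave the network altogether. Wei, Cheng, Clark and Sinopoli [1], [2] added a safety guarantee based on barrier functions. In [1] they also reduced the topology-dependent computation from $O(2^N)$ to $O(N)$ for $N$ agents.

These works leave open whether the *saving in connected time* survives as the network grows. In [1], every agent estimates the global state, the error threshold bounds a sum over all agents, and recovery is certified when all agents are connected. No bound on the connected time is given that is independent of $N$. There is also a reason to doubt that one exists: messages advance one link at a time, and the errors of an unstable plant grow while they travel.

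We show that the answer depends on the geometry of the network. We work with deterministic protocols, synchronized slots, and discrete-time linear plants that are coupled only along communication links. Our results thus complement the continuous-time theorem of [1] and do not contain it. In this setting we prove four results.

- Any robustly safe distributed controller, linear or not, can be run on a sparse schedule when the noise is small, provided that the schedule carries data at full speed over long distances. Its safety certificate carries over unchanged (Theorem 1).
- Such schedules exist on graphs that exclude a fixed minor and on graphs of polynomial growth. The resulting connection rates vanish with the noise, uniformly in $N$ (Theorem 2).
- For suitable plants, lock-step switching saves almost nothing on large networks. A positive density of independent long cycles forces a positive rate for every protocol, even on the disturbance-free trajectory (Theorem 3).
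- In the worst case over plants of unrestricted local dimension, the limiting rate equals a graph invariant, and periodic schedules approach it (Theorem 4).

Several ingredients have precedents. Staggered wake-up "waves" were developed for sensor networks by Lu et al. [5] and Guha et al. [6]. They treat trees, rings and grids, and [5] treats general graphs with a slowdown logarithmic in $N$, which we cannot afford. Sparse covers [8] have been used to save energy in the sleeping model of distributed computing [7], with overhead polylogarithmic in $N$ [9]. Our schedules rely on the region-growing idea of [8] and the decomposition of [10], [11]. Space-time cones [12], set-membership estimation [13] and prediction across a delay [14] are standard in control. Antunes and Hespanha [15] showed that event triggering cannot beat periodic transmission in a worst-case single-loop problem, and Theorem 4 has a similar message for networks.

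Section II gives the model. Section III derives a condition for safety under delayed data and states the problem. Section IV builds the protocol, and Section V proves the lower bounds. Section VI compares several networks, and Section VII concludes.

## II. Model and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. The agents $\mathcal N=\{1,\dots,N\}$ are the vertices of a connected undirected graph $\bar{\mathcal G}$ with degrees at most $\Delta$. The graph distance is $d(i,j)$, and $\mathcal N(i,r)\triangleq\{j:d(i,j)\le r\}$.

### B. System Model

For $k=0,1,\dots$, the agents obey

$$
\begin{aligned}
x_i(k+1)&=\sum_{j\in\mathcal N(i,1)}A_{ij}x_j(k)+B_iu_i(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k).
\end{aligned}\tag{1}
$$

Symbols without a subscript denote stacked vectors and matrices. An agent can measure a neighbor by storing the reading in its own state.

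A *plant* consists of (1), an initial set $\mathcal B\ni0$, and a safe set $\mathcal C\subseteq\{(x,u):\|x\|\le1,\ \|u\|\le1\}$. The set $\mathcal C$ may be nonconvex and may couple agents. A run is *$\varepsilon$-admissible* if $x(0)\in\mathcal B$ and $\|w(k)\|,\|v(k)\|\le\varepsilon$ for all $k$.

### C. Communication Model

Each step is divided into $\sigma$ slots, where $\sigma\ge2$ is a fixed integer. Slot $n$ is the interval $[n/\sigma,(n+1)/\sigma)$, and $\Psi(n)$ is the set of agents connected during it. Two connected neighbors exchange messages, which are composed at the start of the slot and received at its end. Messages may contain real numbers.

The *information* of an agent consists of its measurements so far and the messages it has received, with their senders and slots. A *protocol* is any deterministic rule that selects each agent's mode, messages and inputs from its information. This includes nonlinear control, event triggering, and signaling through the plant or through silence. Slotting excludes Zeno behavior.

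A protocol is *$\varepsilon$-safe* if $(x(k),u(k))\in\mathcal C$ for all $k$ in every $\varepsilon$-admissible run. The connection rate of agent $i$ and the mean rate of a run are

$$
\rho_i\triangleq\limsup_{k\to\infty}\frac{|\{n<\sigma k:i\in\Psi(n)\}|}{k},\qquad
\rho\triangleq\limsup_{k\to\infty}\frac1{Nk}\sum_{n<\sigma k}|\Psi(n)|.
$$

Thus agent $i$ is connected for a fraction $\rho_i/\sigma$ of the time.

A *schedule* is a sequence of sets $\Psi(n)$. The *cost* of a finite schedule is $\frac1N\sum_n|\Psi(n)|$. A *listening path* from $j$ to $i$ is a walk $j=i_0,\dots,i_l=i$ with slots $n_1<\dots<n_l$ such that $i_t\in\Psi(n_t)$ for $t\ge1$. It is an *active path* if also $i_{t-1}\in\Psi(n_t)$.

### D. Reference Controller

A *reference controller* has the form

$$
z_i(k)=F_i\big(y_i(k),(z_j(k-1))_{j\in\mathcal N(i,1)}\big),\qquad u_i(k)=\kappa_i(z_i(k)),\tag{2}
$$

with a given $z(-1)$. The maps $F_i,\kappa_i$ and their state spaces are arbitrary. One example is a distributed observer followed by a local barrier-function filter [16]. Controller (2) uses one slot per step, so its rate is $1$.

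**Definition 1.** For $a\ge2$ and $0<\varepsilon_0\le1$, the class $\mathcal P(a,\varepsilon_0)$ consists of the plants with $\|A\|,\|C\|\le a$ that have an $\varepsilon_0$-safe reference controller.

## III. Problem Formulation

### A. Sufficient Conditions for State Safety

Fix a plant in $\mathcal P(a,\varepsilon_0)$ and its reference controller. Define the backward cone

$$
\mathcal K_m(i,k)\triangleq\{(j,s):k-m\le s\le k,\ d(i,j)\le k-s\}.
$$

We assume no observer. The existence of a safe controller already implies that the state can be estimated from the data in a cone.

**Lemma 1.** Let $m=n\lceil4/\varepsilon_0\rceil\le k$ for an integer $n\ge1$. Suppose that vectors $\xi_j(s)$, indexed by $\mathcal K_m(i,k)$, satisfy $\|\xi_j(s)\|\le\Xi$ and

$$
\|C_j\xi_j(s)\|\le\delta,\qquad \|\xi_j(s)-(A\xi(s-1))_j\|\le\delta\qquad(s>k-m).\tag{3}
$$

Then $\|\xi_i(k)\|\le4\delta/\varepsilon_0+2^{-n}\Xi$.

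Appendix A contains the proof.

Now let $\varepsilon>0$ and an integer $T\ge1$ satisfy

$$
12\,a^{T+1}\varepsilon\le\varepsilon_0^2,\tag{4}
$$

and set $m\triangleq\lceil\log_2(1/\varepsilon)\rceil\lceil4/\varepsilon_0\rceil$. We predict each measurement from measurements that are at least $T$ steps old.

For $k<T+m$, put $\hat y_i(k)\triangleq y_i(k)$. For $k\ge T+m$, consider vectors $\hat x_j(s)$, indexed by $\mathcal K_{T+m}(i,k)$, such that

$$
\begin{aligned}
&\|\hat x_j(s)-(A\hat x(s-1))_j-B_ju_j(s-1)\|\le\varepsilon&&(s>k-T-m),\\
&\|\hat x_j(s)\|\le1,\quad\|y_j(s)-C_j\hat x_j(s)\|\le\varepsilon&&(s\le k-T).
\end{aligned}\tag{5}
$$

Take the solution of least Euclidean norm, or zero if there is none, and put $\hat y_i(k)\triangleq C_i\hat x_i(k)$. The *predictive controller* is (2) with $y_i(k)$ replaced by $\hat y_i(k)$.

**Proposition 1.** Suppose that (4) holds. In every $\varepsilon$-admissible run of the predictive controller, the trajectory $(x,z,u)$ is that of an $\varepsilon_0$-admissible run of the reference controller.

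*Proof.* It suffices to show that $\|\hat y(k)-Cx(k)\|\le\varepsilon_0$ for all $k$, since this difference then plays the role of measurement noise. For $k<T+m$ it follows from $\varepsilon\le\varepsilon_0$.

Let $k\ge T+m$ and assume the bound at all earlier times. Then $\|x(s)\|\le1$ for $s<k$, so the true state solves (5). Let $\xi=\hat x-x$. For each $j\in\mathcal N(i,T)$, Lemma 1 applies on $\mathcal K_m(j,k-T)$ with $\delta=2\varepsilon$ and $\Xi=2$. It gives $\|\xi_j(k-T)\|\le8\varepsilon/\varepsilon_0+2\varepsilon$.

Each of the remaining $T$ steps multiplies this bound by $a$ and adds $2\varepsilon$. Since $a\ge2$,

$$
\|\xi_i(k)\|\le a^T(8/\varepsilon_0+4)\varepsilon\le12a^T\varepsilon/\varepsilon_0 .
$$

By (4), $\|C_i\xi_i(k)\|\le\varepsilon_0$. ∎

The predictive controller tolerates old data from nearby agents, but it still needs distant data at a speed of one link per step. This leads to the following requirement.

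**Definition 2.** A schedule has *lag $T$* if, for all agents $i,j$ and every integer $s\ge0$, it contains an active path from $j$ to $i$ within the time interval $[s,\,s+\max\{d(i,j),T\}]$.

### B. Problem Setup

Let $\mathfrak G$ be a family of connected graphs with degrees at most $\Delta$. Its *limiting connection rate* is

$$
\rho^\star(\mathfrak G)\triangleq\sup_{a,\varepsilon_0}\ \lim_{\varepsilon\downarrow0}\ \sup_{\text{plants}}\ \inf_{\text{protocols}}\ \sup_{\text{runs}}\ \rho .\tag{6}
$$

Here the plants belong to $\mathcal P(a,\varepsilon_0)$ and have graphs in $\mathfrak G$. The protocols are $\varepsilon$-safe and the runs are $\varepsilon$-admissible. The limit exists by monotonicity and is at most $1$. The supremum over plants is taken inside the limit, so the noise level may not depend on $N$.

**Problem 1.** Determine $\rho^\star(\mathfrak G)$. When it is zero, find safe protocols whose rates and message sizes are bounded independently of $N$.

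The answer will involve the following invariant. Let $\omega_R(\bar{\mathcal G})$ be the least cost of a schedule of $R$ steps that has an active path from $j$ to $i$ whenever $d(i,j)\le R$. Let $\omega_R(\mathfrak G)$ be its supremum over $\mathfrak G$. Concatenating schedules shows that this sequence is subadditive, so

$$
\omega(\mathfrak G)\triangleq\lim_{R\to\infty}\frac{\omega_R(\mathfrak G)}R=\inf_R\frac{\omega_R(\mathfrak G)}R\in[0,1].\tag{7}
$$

## IV. Topology-Switching Protocol

We first build sparse schedules of lag $T$ and then run the predictive controller on them.

### A. Wave Schedules

Consider a rooted subtree of $\bar{\mathcal G}$ and an integer $P\ge1$. The *wave of period $P$* connects both ends of each tree edge between depths $l$ and $l+1$ in the slots $n\equiv\pm l\pmod P$. This is the tree pattern of [5], [6].

Each agent of the tree is connected in at most four slots per period. A message waits fewer than $P$ slots and then climbs to the root without stopping. The descent works in the same way. From any starting slot, a message therefore passes from $j$ to $i$ within $\operatorname{depth}(j)+\operatorname{depth}(i)+2P$ slots.

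**Lemma 2.** Consider a collection of rooted subtrees, each with a period. Suppose that every agent $j$ has a positive integer $P_j\le T/12$ with the following property. For each $i\in\mathcal N(j,12P_j)$, some tree of period $P_j$ contains $j$ and $i$ and satisfies

$$
\operatorname{depth}(j)+\operatorname{depth}(i)\le d(j,i)+4P_j.\tag{8}
$$

Then the union of the waves has lag $T$. Moreover, $\rho_i\le4\sigma\sum1/P$, where the sum is over the trees that contain $i$.

*Proof.* Follow a shortest path of length $d$ in legs. A leg that starts at $j$ advances $12P_j$ links, unless the destination is closer. By (8), it takes at most its length plus $6P_j$ slots. For a full leg this is $3/2$ times its length.

The total is therefore at most $3d/2+T/2\le\sigma\max\{d,T\}$ slots. The rate bound follows by adding the contributions of the waves. ∎

### B. Minor-Free Graphs and Graphs of Polynomial Growth

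We use the following consequence of the buffered cop decomposition of Chang et al. [10]. Property 3) is due to Filtser [11, Sec. 3 and Lemmas 1–2].

**Fact 1.** For every $h$ there is a constant $c_h$ with the following property. For every connected graph without a $K_h$ minor and every $P\ge1$, the vertices can be partitioned into parts that form the nodes of a rooted tree. Writing $\operatorname{dom}(S)$ for the subgraph induced by a part $S$ and its descendants, the partition satisfies:

1. Every edge lies within a part or joins a part to one of its ancestors.
2. Each part $S$ contains at most $h$ shortest paths of $\operatorname{dom}(S)$ such that every vertex of $S$ is within distance $P$ of one of them in $\operatorname{dom}(S)$.
3. For each vertex $i$, at most $c_h$ parts $S$ satisfy $i\in\operatorname{dom}(S)$ and $d_{\operatorname{dom}(S)}(i,S)\le14P$.

A graph has *growth $(\gamma,\nu)$* if $|\mathcal N(i,r)|\le\gamma r^\nu$ for all $i$ and all $r\ge1$. By a volume count, this holds with $\nu=3$ for agents in $\mathbb R^3$ with a minimum spacing and a maximum link length, whatever obstacles are present.

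**Proposition 2.** For all sufficiently large $T$, there is a periodic schedule of lag $T$ in which every agent satisfies

1. $\rho_i\le\sigma c/T$, if $\bar{\mathcal G}$ has no $K_h$ minor;
2. $\rho_i\le\sigma e^{c\sqrt{\ln T}}/T$, if $\bar{\mathcal G}$ has growth $(\gamma,\nu)$.

The constant $c$ and the threshold on $T$ depend only on $h$, or only on $(\gamma,\nu)$.

*Proof.* 1) Apply Fact 1 with $P=\lfloor T/12\rfloor$. As in [11], mark every $P$th vertex of each path in property 2), starting from one end. At each marked vertex of a part $S$, root a breadth-first tree of radius $14P$ in $\operatorname{dom}(S)$, with period $P$.

Take a shortest path from $j$ to $i$ of length at most $12P$, and let $S$ be a part of least depth that it meets. By property 1), the path lies in $\operatorname{dom}(S)$. By property 2), it passes within distance $2P$, in $\operatorname{dom}(S)$, of a marked vertex of $S$. The tree rooted there satisfies (8).

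A given agent lies in trees of at most $c_h$ parts. On each marked path, the roots of the trees that contain it are pairwise within distance $28P$, so there are at most $29$ of them. Lemma 2 gives $\rho_i\le116\,\sigma hc_h/P$.

2) No single scale need work everywhere, so each agent uses its own. Put

$$
n=\lceil\sqrt{\ln T}\rceil,\qquad P^{(l)}=29^l\lfloor T/29^n\rfloor,\qquad\mu=(\gamma T^\nu)^{1/n}.
$$

For large $T$ we have $1\le P^{(0)}$ and $P^{(n)}\le T$. Call $j$ *$l$-good* if

$$
|\mathcal N(j,P^{(l+1)})|\le\mu\,|\mathcal N(j,P^{(l)})|.
$$

Every $j$ is $l$-good for some $l<n$. Otherwise $|\mathcal N(j,P^{(n)})|>\mu^n=\gamma T^\nu$, which contradicts the growth bound.

Fix $l<n$ and write $P=P^{(l)}\le T/29$. Choose a maximal set of $l$-good agents with pairwise distances greater than $2P$. At each of them, root a breadth-first tree of radius $14P$ with period $P$. Every $l$-good agent $j$ is within distance $2P$ of a root, so (8) holds with $P_j=P$.

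Consider the roots of the trees of period $P$ that contain a given agent, and let $j_0$ be one whose $P$-ball is smallest. The $P$-balls of these roots are disjoint and lie in $\mathcal N(j_0,29P)$. Since $j_0$ is $l$-good, there are at most $\mu$ of them. Lemma 2 gives

$$
\rho_i\le4\sigma\mu\sum_{l<n}\frac1{P^{(l)}}\le\frac{10\,\sigma\mu\,29^n}{T}\le\frac{\sigma e^{c\sqrt{\ln T}}}T.\qquad∎
$$

### C. Protocol and Safety Analysis

The *record* of agent $j$ at step $s$ is the pair $(y_j(s),z_j(s))$, labeled by $(j,s)$. The schedule is computed offline.

**Algorithm 1** (protocol for agent $i$, given a schedule of lag $T$).

1. Connect according to the schedule. During the first $2T+m$ steps, also connect in the first slot of each step.
2. When connected, send all stored records and store all received records. Discard records more than $2T+m$ steps old.
3. At step $k$, compute the state $z_i(k)$ of the predictive controller, apply $u_i(k)=\kappa_i(z_i(k))$, and store the new record.

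**Theorem 1.** Consider a plant in $\mathcal P(a,\varepsilon_0)$ and a schedule of lag $T$, and suppose that (4) holds. Then:

1. Each agent can execute Algorithm 1 from its own information.
2. Every $\varepsilon$-admissible run reproduces an $\varepsilon_0$-admissible run of the reference controller. In particular, the protocol is $\varepsilon$-safe.
3. The connection rates are those of the schedule, and agent $i$ stores at most $(2T+m+1)\,|\mathcal N(i,\sigma(2T+m))|$ records.

*Proof.* By (2) and (5), $z_i(k)$ is a function of the measurements $y_j(s)$ with $d(i,j)\le k-s$. For $k\le2T+m$, the initial connections deliver all of these in time.

Let $k>2T+m$. By Definition 2, agent $i$ holds the record of every $(j,s)\in\mathcal K_{2T+m}(i,k)$ with $s\le k-T$. It recomputes the more recent states $z_j(s)$ in this cone, in the order $s=k-T+1,\dots,k$.

The computation of $z_j(s)$ uses only data in $\mathcal K_{T+m}(j,s)\subseteq\mathcal K_{2T+m}(i,k)$. The measurements it uses have times at most $s-T\le k-T$, so they have been received. The controller states and inputs it uses have times less than $s$, so they are available from the records or have already been recomputed. All rules are deterministic, so all agents obtain the same values. This proves 1).

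Claim 2) is Proposition 1. For 3), the initial connections do not affect the rates, and a record travels at most $\sigma(2T+m)$ links before it is discarded. ∎

**Theorem 2.** For all sufficiently small $\varepsilon$, every plant in $\mathcal P(a,\varepsilon_0)$ has an $\varepsilon$-safe protocol that connects each agent for a fraction of time at most

1. $O(1/\log(1/\varepsilon))$, if its graph has no $K_h$ minor;
2. $(\log(1/\varepsilon))^{-1+o(1)}$, if its graph has growth $(\gamma,\nu)$.

These bounds and the threshold on $\varepsilon$ depend only on $a$, $\varepsilon_0$, and $h$ or $(\gamma,\nu)$. The number of stored records is bounded independently of $N$. In case 2) it is $O(\log^{\nu+1}(1/\varepsilon))$ for fixed $\sigma$.

*Proof.* The largest $T$ that satisfies (4) is $\Theta(\log(1/\varepsilon))$, and $m$ has the same order. Combine Proposition 2 and Theorem 1. ∎

*Remark 1 (the order is optimal).* On any graph with $N\ge2$, take a maximal matching. It has at least $N/(2\Delta)$ edges. On each edge place a scalar mode $p^+=2p+u+w$ that one end actuates and only the other end measures. A deadbeat predictor is a safe reference controller at an absolute noise level.

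Suppose that an actuating agent stays disconnected for $R$ steps of the disturbance-free run, with $2^R\varepsilon>2$. A disturbance of size $\varepsilon$ at the start of this period goes unnoticed by that agent and violates safety. Hence $\rho=\Omega(1/(\Delta\log(1/\varepsilon)))$.

*Remark 2 (nonlinear plants near an equilibrium).* Add to the state equation a term of norm at most $\Lambda\|(x,u)\|^2$, with $\Lambda\ge1$. Set $\eta=\varepsilon/(2\Lambda)$, feed $y/\eta$ to the protocol, and multiply its inputs by $\eta$. Suppose that $x(0)\in\eta\mathcal B$ and $\|w\|,\|v\|\le\varepsilon^2/(4\Lambda)$. By induction, the rescaled linear system sees disturbances of size at most $\varepsilon/2+\Lambda\eta=\varepsilon$. So $(x,u)$ stays in $\eta\mathcal C$, and the rates keep their order.

## V. Limits on the Connection Rate

### A. A Plant That Needs Distant Data

Fix an integer $Q\ge2$ and set $\lambda=(4\Delta)^Q$. Let $W$ be the adjacency matrix divided by $\Delta$, and let $H=I-W/(2\lambda)$. Each agent has scalar states $p_i,q_i,b_i^1,\dots,b_i^Q$ with

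$$
\begin{aligned}
p(k+1)&=\lambda p(k)+b^Q(k),& q(k+1)&=Hp(k),\\
b^1(k+1)&=u(k),& b^{l+1}(k+1)&=b^l(k),\qquad y=q .
\end{aligned}\tag{9}
$$

Disturbances and noise are added as in (1). We take $\mathcal B=\{0\}$ and let $\mathcal C$ be the unit ball. The input delay $Q$ makes signaling through the plant slow. Let $\Sigma_{Q,M}$ be the plant in which every agent carries $M$ independent copies of (9).

**Lemma 3.** There are $a$ and $\varepsilon_0$, depending only on $\Delta$ and $Q$, such that $\Sigma_{Q,M}\in\mathcal P(a,\varepsilon_0)$ for every graph and every $M$.

Appendix B contains the proof. The Neumann series for $H^{-1}$ has nonnegative terms, which gives

$$
\|H^{-1}\|\le2,\qquad(H^{-1})_{ij}\ge(2\lambda\Delta)^{-d(i,j)}.\tag{10}
$$

Given $\varepsilon>0$, let $R$ be the least multiple of $Q$ such that

$$
R\ge2Q,\qquad2^R\varepsilon>4.\tag{11}
$$

A *window* is an interval $[s,s+R)$ with $s\in\{1,1+R,1+2R,\dots\}$. For a schedule $\Psi$ on a window, let $\Psi^+$ also connect all agents in the first slot of the steps $s,s+Q,\dots,s+R-Q$. This adds at most $R/Q$ to the cost.

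For $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_j\in\{0,1\}^M$, to *inject $\theta$* is to add the disturbance $\frac\varepsilon2H^{-1}\theta$ to $p(s)$, copy by copy. By (10), this is $\varepsilon$-admissible. The runs below contain no other disturbance or noise.

**Lemma 4.** Fix an $\varepsilon$-safe protocol for $\Sigma_{Q,M}$. Consider two runs with the same injections before time $s$ and none after it. Suppose that their injections $\theta\ne\theta'$ at time $s$ differ only at agent $j$. Let $\Psi$ be the schedule of the first run on the window, and let $t_i$ be the first time at which the information of agent $i$ differs between the runs.

1. If $t_i\le s+R$, then $\Psi^+$ has a listening path from $j$ to $i$. If both runs have the same schedule on the window, then $\Psi^+$ has an active path from $j$ to $i$.
2. If $d(i,j)\le R-R/Q$, then $t_i\le s+R$.

*Proof.* 1) Every $t_i$ exceeds $s$. We show by induction on $t_i$ that such a path is completed by time $t_i$. For $i=j$, take the empty path. For $i\ne j$ there are two cases.

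Suppose that what $i$ receives in the slot ending at $t_i$ differs between the runs. Its information at the start of that slot agrees, so it is connected in both runs. Some neighbor $l$ has a different mode or message, so $t_l\le t_i-1/\sigma$. If the schedules agree, $l$ can be chosen connected. Append the hop from $l$ to $i$ to the path for $l$.

Otherwise $y_i(t_i)$ differs. The direct effect of the injections on the difference in $y$ is a multiple of $HH^{-1}(\theta-\theta')$, which vanishes at $i$. So some $l\in\mathcal N(i,1)$ applied different inputs by time $t_i-Q-2$. Then $t_l\le t_i-Q-2$, and in particular $l\ne i$. The interval $[t_l,t_i]$ contains one of the slots added in $\Psi^+$, and we use it for the hop from $l$ to $i$.

2) If $t_i>s+R$, agent $i$ applies the same inputs in both runs through time $s+R$. By (10) and (11), the two values of $p_i(s+R)$ then differ in some copy by at least

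$$
\frac\varepsilon2\lambda^R(2\lambda\Delta)^{-(R-R/Q)}\ge\frac\varepsilon2\lambda^{R/Q}(2\Delta)^{-R}=\frac\varepsilon2\,2^R>2 .
$$

This is impossible, since both runs are safe. ∎

### B. Long Links

**Definition 3.** Let $c>0$. A graph has *$(c,D,L)$-long links* if it has disjoint vertex sets, called clusters, and a set $\mathcal F$ of edges such that:

- each cluster induces a connected subgraph of diameter at most $D$;
- each edge of $\mathcal F$ joins two distinct clusters and lies on no cycle of length at most $L$;
- $|\mathcal F|$ exceeds the number of clusters by at least $cN$.

For $\Delta\ge3$, a $\Delta$-regular graph of girth greater than $L$ satisfies this with singleton clusters, $D=0$ and $c=\Delta/2-1$. In every case $c\le\Delta/2$.

**Lemma 5.** Let $\bar{\mathcal G}$ have $(c,D,(\sigma+1)R)$-long links, and let $R'\le R$. Suppose that a schedule of $R$ steps has a listening path from $j$ to $i$ whenever $d(i,j)\le R'$. Then its cost is at least

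$$
\frac c\Delta\Big(\frac{R'}{D+1}-2\Big).
$$

*Proof.* Form the multigraph whose vertices are the clusters and whose edges are $\mathcal F$. Repeatedly delete vertices of degree at most one. This does not decrease the number of edges minus the number of vertices. The result $\Gamma$ has minimum degree at least two and at least $cN$ more edges than vertices. Put $n=\lfloor R'/(D+1)\rfloor$.

*Step 1: the schedule must follow every short walk in $\Gamma$.* Let $e_1,\dots,e_l$ be a non-backtracking walk of oriented edges in $\Gamma$, with $l\le n$. Joining these edges inside the clusters gives a walk $\pi$ in $\bar{\mathcal G}$ of length at most $R'$. Let $\pi'$ be a listening path with the same endpoints. It has at most $\sigma R$ edges.

The union of $\pi$ and $\pi'$ has at most $(\sigma+1)R$ edges, so each of its edges in $\mathcal F$ is a bridge of the union. Contracting all its other edges gives a tree. In this tree $\pi$ does not backtrack, so it is the unique path between its endpoints. Hence $\pi'$ crosses $e_1,\dots,e_l$ in this order and direction.

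There are therefore slots $n_1<\dots<n_l$ such that the agent at the head of $e_t$ is connected in slot $n_t$. Call the least possible $n_l$ the *arrival slot* of the walk.

*Step 2: latest arrivals.* Let $\tau_l(e)$ be the largest arrival slot among the non-backtracking walks of length $l$ that end with $e$. Every such walk can be extended backward, because $\Gamma$ has minimum degree at least two. So $\tau_l(e)$ is defined for all $l\le n$, and the head of $e$ is connected in slot $\tau_l(e)$.

For $l<n$, prepending or appending an edge to a maximizing walk gives

$$
\tau_{l+1}(e)\ge\tau_l(e),\qquad\tau_{l+1}(e)>\tau_l(e')\quad\text{if $e$ can follow $e'$.}\tag{12}
$$

*Step 3: counting jumps.* Say that $e$ *jumps at $l$* if $\tau_{l+1}(e)>\tau_l(e)$. Every oriented cycle of $\Gamma$ contains an edge that jumps at $l$. Otherwise (12) would make $\tau_l$ strictly increasing all the way around the cycle.

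Deleting the edges that jump at $l$ in either orientation therefore leaves a forest. So at least $cN$ oriented edges jump at each $l=1,\dots,n-1$.

On the other hand, the number of jumps of $e$ is at most the number of slots in which its head is connected. Each agent is the head of at most $\Delta$ oriented edges. The cost is thus at least $(n-1)c/\Delta$, which proves the lemma. ∎

### C. Lower Bounds and the Exact Limit

**Theorem 3.** Let $Q\ge2$ and $\varepsilon>0$, and define $R$ by (11). Consider any $\varepsilon$-safe protocol for $\Sigma_{Q,1}$, and let $\rho$ be its mean rate on the run with $w=v=0$.

1. Suppose that $\bar{\mathcal G}$ has diameter at least $R$ and that the agents switch in lock-step on this run, meaning $\Psi(n)\in\{\varnothing,\mathcal N\}$ for all $n$. Then $\rho\ge1-2/Q$.
2. Suppose that $\bar{\mathcal G}$ has $(c,D,(\sigma+1)R)$-long links. Then, with no restriction on the protocol,
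$$
\rho\ge\frac{c}{\Delta(D+1)}-\frac2Q .
$$

*Proof.* Fix a window and an agent $j$. Compare the disturbance-free run with the run that injects the $j$th unit vector at the start of the window. By Lemma 4, $\Psi^+$ has a listening path from $j$ to every $i$ with $d(i,j)\le R-R/Q$.

In case 1), some such path needs $R-R/Q$ nonempty slots. At least $R-2R/Q$ of them are nonempty in $\Psi$, and each of these connects all agents.

In case 2), put $\beta=c/(\Delta(D+1))\le1/2$ and apply Lemma 5 to $\Psi^+$. The cost of $\Psi$ per step is at least

$$
\beta\Big(1-\frac1Q\Big)-\frac{2c}{\Delta R}-\frac1Q\ge\beta-\frac1{2Q}-\frac1R-\frac1Q\ge\beta-\frac2Q .
$$

Both bounds hold in every window. ∎

Theorem 3 counts only the cost of listening, since a sender might convey information by staying silent. To obtain an exact formula, we use enough copies of (9) that silence carries a negligible part of the required information.

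**Theorem 4.** For every family $\mathfrak G$ of connected graphs with degrees at most $\Delta$,

$$
\rho^\star(\mathfrak G)=\omega(\mathfrak G).
$$

Algorithm 1 with periodic schedules approaches this value. Thus event triggering does not lower the worst-case limit (6), in which the local state dimension is unrestricted.

*Proof. Upper bound.* For any integer $R\ge1$, take a schedule that attains $\omega_R(\bar{\mathcal G})$. Append one fully connected step, and repeat periodically. Each period lasts $R+1$ steps and carries data at least $R+2$ links, because $\sigma\ge2$.

In $t$ steps, data therefore travel at least $(t/(R+1)-2)(R+2)$ links. This is at least $t$ when $t\ge T\triangleq2(R+1)(R+2)$, so the schedule has lag $T$. Condition (4) holds for small $\varepsilon$. Theorem 1 then gives

$$
\rho^\star(\mathfrak G)\le\frac{\omega_R(\mathfrak G)+\sigma}{R+1}.
$$

Let $R\to\infty$.

*Lower bound.* Fix $Q$ and $\varepsilon$, define $R$ by (11), and put $R^*=R+R/Q$. By (7), some graph in $\mathfrak G$ has $\omega_{R^*}(\bar{\mathcal G})\ge\omega(\mathfrak G)R-1$. Let $V=(\Delta+1)^{\sigma R}$, which bounds the size of a ball of radius $\sigma R$. Choose $M$, independently of $N$, so that

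$$
2RV\,2^{\sigma RV-M}\le1 .
$$

Consider any $\varepsilon$-safe protocol for $\Sigma_{Q,M}$ on this graph. We choose the injections one window at a time. Given the earlier ones, draw $\theta$ uniformly. Say that a pair $(j,i)$ with $d(i,j)\le R-R/Q$ *fails* if $\Psi^+$ has no active path from $j$ to $i$.

Fix all components of $\theta$ except $\theta_j$. By part 1) of Lemma 4, changing $\theta_j$ cannot alter the modes of agents outside $\mathcal N(j,\sigma R)$ during the window. So at most $2^{\sigma RV}$ schedules occur. By both parts of the lemma, two different values of $\theta_j$ cannot produce the same schedule if $(j,i)$ fails in it. Hence $(j,i)$ fails with probability at most $2^{\sigma RV-M}$.

There are at most $NV$ pairs, so some $\theta$ has at most $N/(2R)$ failing pairs. Inject this $\theta$.

Now modify $\Psi^+$ in two ways. For each failing pair, activate a shortest path in consecutive slots. Together these add at most $1$ to the cost. Then append $R/Q$ steps, each with two fully connected slots. The result lasts $R^*$ steps and has active paths between all agents within distance $(R-R/Q)+2R/Q=R^*$. Therefore

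$$
\operatorname{cost}(\Psi)+\frac{3R}Q+1\ge\omega_{R^*}(\bar{\mathcal G})\ge\omega(\mathfrak G)R-1 .
$$

Later injections do not change the schedule in this window. We thus obtain an $\varepsilon$-admissible run in which the inequality holds in every window. Since $R\ge2Q$, its mean rate is at least $\omega(\mathfrak G)-4/Q$.

By Lemma 3, the parameters $a,\varepsilon_0$ do not depend on $\varepsilon$ or $M$. Hence $\rho^\star(\mathfrak G)\ge\omega(\mathfrak G)-4/Q$ for every $Q$. ∎

**Corollary 1.** Let $\Delta\ge3$. Let $\mathfrak G$ consist of the connected graphs with degrees at most $\Delta$ in a nonempty class that is closed under taking minors. Then $\rho^\star(\mathfrak G)=0$ if and only if the class omits some graph.

*Proof.* A class that omits a graph on $h$ vertices contains no graph with a $K_h$ minor, so Theorem 2 applies. Otherwise $\mathfrak G$ contains cubic graphs of arbitrarily large girth [17]. Theorem 3, applied to these with degree bound $3$, gives $\rho^\star(\mathfrak G)\ge1/6$. ∎

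## VI. Case Study

We place the same agent model $\Sigma_{Q,1}$, with $\Delta=3$ and $Q$ large, on several networks. The comparison is analytical.

One of the networks is a ring with shortcuts. Fix $\ell\ge2$, take a ring whose size $N$ is a multiple of $6\ell$, and mark every $\ell$th agent. Join the marked agents by a uniformly random perfect matching. The shortcuts carry both coupling and communication.

As clusters, take disjoint arcs that each span three marked agents. There are $N/(3\ell)$ clusters of diameter at most $2\ell$, and $N/(2\ell)$ shortcuts. For fixed $L$, there are $O(N^t)$ possible cycles of length at most $L$ with $t\ge1$ shortcuts, and each is present with probability $O(N^{-t})$. So the expected number of shortcuts that lie on such a cycle is $O(1)$. The same holds for shortcuts inside a cluster. With probability tending to one as $N\to\infty$, the graph therefore has $(1/(7\ell),2\ell,L)$-long links.

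**Table I. Connection rates. The reference controller has rate 1.**

| Network | Protocol | Rate |
|---|---|---|
| Ring or tree, any size | Algorithm 1 | $O(1/\log(1/\varepsilon))$ |
| Ring or tree, diameter at least $R$ | Any lock-step | $\ge1-2/Q$ |
| Cubic graph, girth above $(\sigma+1)R$ | Any | $\ge1/6-2/Q$ |
| Large ring with shortcuts, with high probability | Any | $\ge\frac1{21\ell(2\ell+1)}-\frac2Q$ |

The first two rows show that partial connectivity is necessary for scalability. Lock-step switching loses almost all of its benefit once the diameter is of order $\log(1/\varepsilon)$.

The first and third rows show that the obstruction is global, because a cubic graph of large girth looks like a tree around every agent. The last row shows that an arbitrarily small density of long-range couplings is enough to create it.

Every single graph has $\omega=0$, since $\omega_R$ is at most its diameter. An analysis of one fixed network with $\varepsilon\to0$ therefore detects none of these lower bounds.

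## VII. Conclusion and Future Work

We determined the worst-case, small-noise connection rate for safe control of locally coupled discrete-time linear agents, uniformly in the network size. It equals a scheduling invariant of the graph family. On minor-free graphs and graphs of polynomial growth it is zero, and waves of connection achieve it while preserving the guarantees of a given controller. Lock-step switching and a positive density of long links each force a positive rate for suitable plants.

We do not know whether $\omega=0$ for every family of subexponential growth. Continuous-time plants, drifting clocks and randomized protocols are also not covered.

## Appendix A: Proof of Lemma 1

*Step 1.* Suppose that $\xi$ satisfies (3) on a cone $\mathcal K_{m'}(i,k)$, with $m'\le k$, and vanishes at time $k-m'$. We claim that $\|\xi_i(k)\|\le2\delta/\varepsilon_0$. By scaling, assume $\delta=\varepsilon_0$.

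Compare two runs of the reference controller from $x(0)=0$. The first has no disturbance or noise. The second has

$$
w_j(s-1)=\xi_j(s)-(A\xi(s-1))_j,\qquad v_j(s)=-C_j\xi_j(s)
$$

for the points $(j,s)$ of the cone with $s>k-m'$, and zero elsewhere. Both runs are $\varepsilon_0$-admissible, and they coincide through time $k-m'$.

By (1), (2) and induction on $s$, the runs have equal $y_j(s)$, $z_j(s)$ and $u_j(s)$ throughout the cone, while their states differ there by $\xi_j(s)$. Both runs are safe, so $\|\xi_i(k)\|\le2$.

*Step 2.* Put $m_0=\lceil4/\varepsilon_0\rceil$. Suppose that $\xi$ satisfies (3) and $\|\xi\|\le\Xi$ on $\mathcal K_{m_0}(i,k)$. Let $\chi(s)=(s-k+m_0)/m_0$. Then

$$
\chi(s)\xi(s)-A\chi(s-1)\xi(s-1)=\chi(s-1)\big(\xi(s)-A\xi(s-1)\big)+\xi(s)/m_0 .
$$

So Step 1 applies to $\chi\xi$ with $\delta+\Xi/m_0$ in place of $\delta$. It gives $\|\xi_i(k)\|\le2\delta/\varepsilon_0+\Xi/2$.

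*Step 3.* Let $\Xi_l$ be the maximum of $\|\xi_j(s)\|$ over the points of $\mathcal K_m(i,k)$ with $s\ge k-m+lm_0$. The cone of depth $m_0$ below any point counted in $\Xi_{l+1}$ consists of points counted in $\Xi_l$. Step 2 gives $\Xi_{l+1}\le2\delta/\varepsilon_0+\Xi_l/2$. Hence $\|\xi_i(k)\|=\Xi_n\le4\delta/\varepsilon_0+2^{-n}\Xi$. ∎

## Appendix B: Proof of Lemma 3

The copies are independent and the norm is the maximum norm, so we may take $M=1$. The norm bounds hold with $a=\lambda+1$. Below, $O(\varepsilon_0)$ denotes a vector of norm at most $\varepsilon_0$ times a constant that depends only on $\Delta$ and $Q$.

Set $u(k)=0$ for $k<0$. In an $\varepsilon_0$-admissible run,

$$
p(k+1)=\lambda p(k)+u(k-Q)+O(\varepsilon_0),\qquad y(k+1)=Hp(k)+O(\varepsilon_0).\tag{13}
$$

Take $\hat p(0)=0$ and

$$
\begin{aligned}
\hat p(k+1)&=\lambda y(k+1)+\tfrac12W\hat p(k)+u(k-Q),\\
u(k)&=-\lambda^{Q+1}\hat p(k)-\sum_{l=1}^Q\lambda^lu(k-l).
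\end{aligned}
$$

This controller has the form (2). Since $\lambda H+\frac12W=\lambda I$, the error $e=p-\hat p$ satisfies $e(k+1)=\frac12We(k)+O(\varepsilon_0)$. As $\|W\|\le1$, we have $e(k)=O(\varepsilon_0)$.

Iterating (13) gives

$$
p(k+Q+1)=\lambda^{Q+1}p(k)+\sum_{l=0}^Q\lambda^lu(k-l)+O(\varepsilon_0)=\lambda^{Q+1}e(k)+O(\varepsilon_0).
$$

For $k\le Q$, no input has yet reached $p$, so $p(k)=O(\varepsilon_0)$ there too. Thus $p=O(\varepsilon_0)$ at all times. By (13) the same holds for $u$, and by (9) it holds for $q$ and every $b^l$. The controller is therefore $\varepsilon_0$-safe for a sufficiently small $\varepsilon_0$ that depends only on $\Delta$ and $Q$. ∎
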